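# Sharp Bounds on the Number of Criteria in the Lexicographic Ky-Fan and Sion Theorems

Claude

*Autonomous unpublished manuscript*

Caroff and Serea stated versions of the theorems of Ky Fan and Sion for payoffs in lexicographically ordered $\mathbb R^n$ with closed level sets. We determine how many criteria such payoffs can really use. On separable metrizable strategy sets, every payoff satisfying their level semicontinuous Sion hypotheses orders the outcomes exactly as a real payoff satisfying Sion's own hypotheses. If $\mathbb R^n$ is replaced by an arbitrary totally ordered set, one real number followed by one bit suffices. A game on the unit square shows that the bit is necessary. On a nonseparable weakly compact convex set in a Banach space, all $n$ criteria can be needed. We also find the exact bounds for Ky Fan's inequality in finite dimension, and for every pattern of partial semicontinuity on a cube.

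**Keywords:** Lexicographic order, minimax theorems, utility representation, split interval.

**Mathematics Subject Classification:** 49J35, 90C47, 91B16, 06A05.

## 1. Introduction

In the lexicographic order, two vectors are compared at the first coordinate where they differ. All products of chains (totally ordered sets) in this paper carry this order, which we denote by $\le$. For $n\ge2$ the chain $\mathbb R^n$ cannot be embedded in $\mathbb R$. One therefore expects a lexicographic minimax theorem to cover games that are out of reach of the following result [14].

**Theorem 1.1.** (Sion) *Let $U,V$ be convex subsets of topological vector spaces, with $U$ compact. Let $\Psi\colon U\times V\to\mathbb R$ be lower semicontinuous and quasi convex in $u$, and upper semicontinuous and quasi concave in $v$. Then $\inf_u\sup_v\Psi=\sup_v\inf_u\Psi$.*

Caroff and Serea [3, Theorem 5.1] consider payoffs $\Phi\colon U\times V\to\mathbb R^n$ for which all the sets
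$$\{u\mid\Phi(u,v)\le\lambda\},\qquad\{v\mid\Phi(u,v)\ge\lambda\}$$
are closed and convex. These hypotheses make sense in any chain, and Sion's theorem has been formalized for totally ordered payoffs by Chambert-Loir and Dedecker [4]. We ask how much generality is gained in this way, and how much more could be gained by choosing a richer chain.

For one variable the answer is classical [13].

**Theorem 1.2.** (Rader) *On a second countable space, a total preorder whose lower contour sets are closed is represented by a lower semicontinuous real function.*

For two variables, Theorem 1.2 provides a different scale on each section, and these scales need not fit together. Our main results, Theorems 4.1 and 4.3, measure the defect exactly. On separable metrizable sets, **one real number followed by one bit** always suffices, whatever the chain. The bit is already needed on the unit square, for the payoff
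$$\min\{(u,-\infty),(v,+\infty)\}\in\overline{\mathbb R}^{\,2}.$$
For payoffs in $\mathbb R^n$ it is never needed. On these strategy sets, every game covered by [3, Theorem 5.1] is thus a game covered by Theorem 1.1, with its payoffs relabelled.

In Theorem 4.4 we identify two ways of recovering all $n$ criteria, each with an exact threshold. For the Ky-Fan hypotheses of [3, Theorem 3.2] in dimension $d$, the largest number of criteria needed is $\min(n,2)$ if $d=1$ and $n$ if $d\ge2$. It is $\min(n,d+1)$ for functions affine in the second variable. For several players, every pattern of partial semicontinuity on a cube leads to one of three answers: one real number, one real number and one bit, or no bound.

The closest earlier results are the representation theorems of Eilenberg [6], Debreu [5] and Rader [13], which assume continuity or semicontinuity in all variables jointly. Separately continuous preferences are discussed in [9], and nonrepresentable preferences on nonseparable metric spaces in [7]. Kempisty [11] showed that opposite semicontinuities in two real variables force a real function to be of the first Baire class. Our Proposition 2.6 is an ordinal statement in the same spirit. The description of separable compact chains by doubling points of the line is due to Ostaszewski [12]. The invariant we call rank is studied in [10] as the representability number. We know of no earlier determination of it under the Sion or Ky-Fan hypotheses.

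Section 2 contains the tools. Section 3 treats Ky Fan's inequality, Section 4 Sion's theorem, and Section 5 preferences of several players. Section 6 gives the consequences for min-max control problems.

## 2. Preliminaries

All spaces are nonempty, and topological vector spaces are Hausdorff.

### 2.1. Chains and rank

An *embedding* of chains is a strictly increasing map. A *jump* of a chain is a pair of consecutive elements. The *split interval* is $\mathbb S=[0,1]\times\{0,1\}$.

We write $\overline L$ for the Dedekind–MacNeille completion of a chain $L$, with its order topology. It is a complete chain in which every element is both a supremum and an infimum of subsets of $L$. Infima and suprema are taken in $\overline L$.

**Definition 2.1.** Two chain valued functions on the same set are *equivalent* if they induce the same preorder. The range of $\Phi$ is denoted by $R(\Phi)$. The *rank* of $\Phi$ is the least $m\ge1$ such that $R(\Phi)$ embeds in $\mathbb R^m$, and is infinite if there is no such $m$.

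The next facts are standard.

**Lemma 2.2.**

(i) *If $T$ is a countable chain, then $T\times\mathbb R$ embeds in $\mathbb R$.*

(ii) *If $T\subset\mathbb R$ is uncountable and $m\ge0$, then $T^m\times\{0,1\}$ does not embed in $\mathbb R^m$. In particular, $T^n$ does not embed in $\mathbb R^{n-1}$.*

(iii) *Let $E_1,E_2,\dots$ be subsets of a chain $L$, each embeddable in $\mathbb R^d$, where $d\ge1$. There is a nondecreasing $h\colon L\to\mathbb R$ such that every $E_k\cap h^{-1}(t)$ embeds in $\mathbb R^{d-1}$. Moreover, $\bigcup_kE_k$ embeds in $\mathbb R^d\times\mathbb Q$.*

**Proof.** Fix an increasing bijection $\sigma\colon\mathbb R\to(0,1)$.

(i) Enumerate $T$ as $(t_k)$ and send $(t_k,s)$ to $\sum_{t_j<t_k}2^{-j}+2^{-k}\sigma(s)$.

(ii) The case $m=0$ is clear. For $m\ge1$, the first coordinate of an embedding is nondecreasing. It is therefore constant on $\{t\}\times T^{m-1}\times\{0,1\}$ for all but countably many $t$. For such a $t$, the remaining coordinates contradict the case $m-1$.

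(iii) Let $p_k$ be the first coordinate of an embedding of $E_k$ in $\mathbb R^d$. With $\sup\emptyset=0$, put
$$h_k(\lambda)=\sup\{\sigma(p_k(e))\mid e\in E_k,\ e\le\lambda\},\qquad h=\sum_k2^{-k}h_k.$$
Each $h_k$ is nondecreasing, hence constant on each fibre of $h$. Since $h_k=\sigma\circ p_k$ on $E_k$, the first assertion follows. The second follows by induction on $d$, applied in each fibre of $h$. For $d=0$ the union is countable and embeds in $\mathbb Q$. $\square$

### 2.2. Level semicontinuity

**Definition 2.3.** A function $\varphi\colon X\to L$ is *level lower semicontinuous* if $\{\varphi\le\lambda\}$ is closed for every $\lambda\in L$. It is *quasi convex* if these sets are convex. Level upper semicontinuity and quasi concavity are defined with $\{\varphi\ge\lambda\}$.

We call $\Phi\colon U\times V\to L$ *lower-upper semicontinuous* if every $\Phi(\cdot,v)$ is level lower semicontinuous and every $\Phi(u,\cdot)$ is level upper semicontinuous. It is a *Sion function* if, in addition, $U,V$ are convex, every $\Phi(\cdot,v)$ is quasi convex and every $\Phi(u,\cdot)$ is quasi concave.

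By taking intersections, these properties extend to all levels $\lambda\in\overline L$. Quasi convexity and quasi concavity are preserved by composition with any nondecreasing map.

For semicontinuity we use Debreu's theorem [5]: *a chain that embeds in $\mathbb R$ has an embedding in $\mathbb R$ that is continuous for its order topology.*

**Lemma 2.4.** *Let $R$ be a chain and let $h\colon R\to\mathbb R$ be nondecreasing with finite fibres. There is a nondecreasing $g\colon R\to\mathbb R$, with the same fibres, which is continuous for the order topology of $R$. Composition with $g$ preserves level lower and level upper semicontinuity of $R$-valued functions.*

**Proof.** The map $h\colon R\to h(R)$ is continuous for the two order topologies, because each fibre has a least and a greatest element. Compose it with Debreu's embedding of $h(R)$ to obtain $g$.

Let $\varphi$ be level lower semicontinuous and let $g(\varphi(x))>c$. We may assume that the closed lower set $\{g\le c\}$ is nonempty. It omits $\varphi(x)$, so it is bounded above by some $a\in R$ with $a<\varphi(x)$. Then $g\circ\varphi>c$ on the neighbourhood $\{\varphi>a\}$ of $x$. The other case is symmetric. $\square$

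**Lemma 2.5.** *Let $R$ be contained in the closure of a countable subset $D$ of a complete chain. There is a nondecreasing $h\colon R\to[0,1]$ whose fibres have at most two points. Hence $R$ embeds in $\mathbb S$. If $R$ has only countably many jumps, it embeds in $\mathbb R$.*

**Proof.** Enumerate $D$ as $(d_k)_{k\ge1}$ and put $h(\lambda)=\sum_{d_k<\lambda}2^{-k}$. If $a<\lambda<b$ belong to $R$, the interval $(a,b)$ meets $D$, so $h(a)<h(b)$. Thus each fibre is a point or a jump. If there are countably many jumps, add their lower elements to $D$. The resulting $h$ is injective on $R$. $\square$

### 2.3. Local values

A *network* of a space is a family of nonempty subsets such that every neighbourhood of a point $x$ contains a member containing $x$. Separable metrizable spaces have countable networks. Having a countable network is preserved by finite products and by weakening the topology.

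For $\Phi\colon U\times V\to L$ and nonempty sets $N\subset U$, $M\subset V$, consider the lower value of the restricted game,
$$\alpha(N,M)=\sup_{v'\in M}\ \inf_{u'\in N}\Phi(u',v').$$
For every $(u,v)\in N\times M$ we have
$$\inf_{u'\in N}\Phi(u',v)\ \le\ \alpha(N,M)\ \le\ \sup_{v'\in M}\Phi(u,v').\tag{1}$$

**Proposition 2.6.** *Let $U,V$ have countable networks and let $\Phi\colon U\times V\to L$ be lower-upper semicontinuous. Then $R(\Phi)$ lies in the closure of a countable subset of $\overline L$.*

**Proof.** Let $D_0$ consist of the endpoints of $\overline L$ and the values $\alpha(N,M)$, with $N,M$ in the two networks. Let $D$ be $D_0$ together with the immediate predecessors and successors of its elements, where these exist. The set $D$ is countable.

Take $\lambda=\Phi(u,v)\notin D$ and $a_0<\lambda<b_0$ in $\overline L$. Choose $a\in(a_0,\lambda)$ if this interval is nonempty. Otherwise put $a=a_0$; in that case $a\notin D_0$, since $\lambda\notin D$. Choose $b$ in the same way on the other side.

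By semicontinuity there are network members $N\ni u$ and $M\ni v$ such that $\Phi(\cdot,v)>a$ on $N$ and $\Phi(u,\cdot)<b$ on $M$. By (1), $a\le\alpha(N,M)\le b$. Since $\alpha(N,M)\in D_0$, the choice of $a,b$ gives $a_0<\alpha(N,M)<b_0$. Thus $\lambda$ is in the closure of $D$. $\square$

For $L=\mathbb R^n$ there is a stronger conclusion.

**Proposition 2.7.** *Let $U,V$ have countable networks and let $\Phi\colon U\times V\to\mathbb R^n$ be lower-upper semicontinuous. Then $G=(\Phi_1,\dots,\Phi_{n-1})$ takes only countably many values.*

**Proof.** For $a\in\mathbb R^{n-1}$ we have
$$\{G<a\}=\bigcap_{c\in\mathbb R}\{\Phi\le(a,c)\},\qquad\{G>a\}=\bigcap_{c\in\mathbb R}\{\Phi\ge(a,c)\}.$$
The first set is closed in $u$ for fixed $v$, and the second is closed in $v$ for fixed $u$. Hence for each $(u,v)$ there are network members $N\ni u$ and $M\ni v$ such that
$$G(u,v')\le G(u,v)\le G(u',v)\qquad(u'\in N,\ v'\in M).$$
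By (1), applied to $G$, the value $G(u,v)$ is the lower value of $G$ on $N\times M$. There are only countably many pairs $(N,M)$. $\square$

## 3. Ky-Fan's inequality

Following the hypotheses of [3, Theorem 3.2], we call $\Phi\colon K\times K\to\mathbb R^n$ a *Ky-Fan function* if it is level lower semicontinuous in its first variable $x$, quasi concave in its second variable $y$, and satisfies $\Phi(y,y)\le0$ for all $y$. Concavity of a vector function refers to the lexicographic order.

**Theorem 3.1.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, where $d\ge1$. The largest rank of a Ky-Fan function $K\times K\to\mathbb R^n$ is:*

(i) *$\min(n,d+1)$ among functions affine in $y$;*

(ii) *$\min(n,2)$ among all Ky-Fan functions, if $d=1$;*

(iii) *$n$ if $d\ge2$, even among functions that have continuous components and are concave in $y$.*

**Proof.** The rank never exceeds $n$, and we may assume $n\ge2$.

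(i) Choose affinely independent $y^0,\dots,y^d\in K$. By Proposition 2.7, with $V$ a point, each $G(\cdot,y^j)$ has countable range. Therefore only countably many affine maps occur among the $G(x,\cdot)$. It follows that
$$R(\Phi)\subset\Big(\bigcup_kE_k\Big)\times\mathbb R,$$
where the $E_k$ are affine subspaces of $\mathbb R^{n-1}$ of dimension at most $d$. Each $E_k$ embeds in $\mathbb R^d$: take the first coordinate that is nonconstant on $E_k$, and argue by induction on its fibres. By Lemma 2.2(iii) and (i), $R(\Phi)$ embeds in $\mathbb R^d\times\mathbb Q\times\mathbb R$, and hence in $\mathbb R^{d+1}$.

For sharpness take $c>\max_Ky_1$. If $n\le d$, use $(y_1-c,y_2,\dots,y_n)$. If $n\ge d+1$, use
$$\Phi(x,y)=(0,\dots,0,\ y_1-c,\ y_2,\dots,y_d,\ x_1).$$
These functions are negative and affine in $y$. Only the last coordinate can depend on $x$, so they are level lower semicontinuous in $x$. Lemma 2.2(ii) gives their rank.

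(ii) Sharpness follows from (i). For the upper bound, put $M_y^-=K\cap(-\infty,y]$ and $M_y^+=K\cap[y,\infty)$. Let $E$ be the set of all $\alpha(N,M_y^\pm)$, where $y\in K$ and $N$ runs through a countable network of $K$.

For fixed $N$ and a fixed sign, $y\mapsto\alpha(N,M_y^\pm)$ is monotone, so its range embeds in $\mathbb R$. By Lemma 2.2(iii), there is a nondecreasing real function $h$ on the completion of $\mathbb R^n$ whose fibres meet $E$ in countable sets.

We claim that
$$\text{for all }a<\lambda\text{ in }R(\Phi)\text{ there is }e\in E\text{ with }a<e\le\lambda.\tag{2}$$
Write $\lambda=\Phi(x,y)$. By quasi concavity, $\Phi(x,\cdot)\le\lambda$ on at least one of the sets $M_y^\pm$. Call this set $M$. If some $a'\in R(\Phi)$ lies strictly between $a$ and $\lambda$, choose a network member $N\ni x$ on which $\Phi(\cdot,y)>a'$. Otherwise choose one on which $\Phi(\cdot,y)>a$, and hence $\Phi(\cdot,y)\ge\lambda$. In both cases (1) shows that $e=\alpha(N,M)$ satisfies (2).

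For each $t$, enumerate $E\cap h^{-1}(t)$ as $(e^t_k)$. The fibres of $h$ are order intervals. So by (2), the map $\lambda\mapsto\sum_{e^t_k\le\lambda}2^{-k}$ is strictly increasing on $R(\Phi)\cap h^{-1}(t)$. Taking $h$ as first coordinate and these maps as second coordinate embeds $R(\Phi)$ in $\mathbb R^2$.

(iii) After an affine change of variables, $K$ contains the Euclidean ball of radius $2$ centred at $0$. Let $\gamma\colon\mathbb R\to\mathbb R^{n-1}$ be a Peano curve with $\gamma([-1,1])=[0,1]^{n-1}$, and put
$$\Phi(x,y)=(-1-|y|^2,\ \gamma(y_1)).$$
The first coordinate is negative and strictly concave. Hence $\Phi$ is negative and concave in $y$, and it does not depend on $x$. On each sphere of radius between $1$ and $2$, the coordinate $y_1$ takes all values in $[-1,1]$. Thus $R(\Phi)\supset[-5,-2]\times[0,1]^{n-1}$, and the rank is $n$. $\square$

## 4. Sion's theorem

### 4.1. One real number and one bit

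**Theorem 4.1.** *Let $U,V$ have countable networks, let $L$ be a chain, and let $\Phi\colon U\times V\to L$ be lower-upper semicontinuous.*

(i) *$\Phi$ is equivalent to a pair $(\Psi,\beta)$, where $\Psi$ is real valued and lower-upper semicontinuous and $\beta$ takes values in $\{0,1\}$.*

(ii) *If $L=\mathbb R^n$, then $\Psi$ can be chosen equivalent to $\Phi$.*

*In both cases, if $\Phi$ is a Sion function, so is $\Psi$.*

**Proof.** Proposition 2.6 and Lemmas 2.5 and 2.4 give a nondecreasing $g\colon R(\Phi)\to\mathbb R$ which preserves semicontinuity and has fibres of at most two points. Put $\Psi=g\circ\Phi$. Let $\beta=1$ where $\Phi$ is the upper element of a two-point fibre, and $\beta=0$ elsewhere. This proves (i).

If $L=\mathbb R^n$, then $R(\Phi)$ embeds in $\mathbb R$ by Proposition 2.7 and Lemma 2.2(i). Lemma 2.4 then gives an injective $g$. The last assertion holds because $g$ is nondecreasing. $\square$

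**Example 4.2.** Two players choose stopping times $u,v\in[0,1]$. The payoff records when the game stops and then who stopped it, a tie being attributed to the first player:
$$\Phi(u,v)=\min\{(u,0),(v,1)\}\in\mathbb S.$$
For $\lambda=(t,i)\in\mathbb S$, the set $\{u\mid\Phi(u,v)\le\lambda\}$ is $[0,t]$ or $[0,1]$. The set $\{v\mid\Phi(u,v)\ge\lambda\}$ is $[t,1]$ or empty. So $\Phi$ is a Sion function. Its range is $\mathbb S\setminus\{(1,1)\}$, which does not embed in $\mathbb R$ by Lemma 2.2(ii).

The same verification works in $\overline{\mathbb R}^{\,2}$, with $-\infty,+\infty$ in place of the labels $0,1$. It fails in $\mathbb R^2$, where $\{u\mid\Phi(u,1)\le(\frac12,-1)\}=[0,\frac12)$. $\square$

This construction realizes everything that Proposition 2.6 allows.

**Theorem 4.3.** *For a nonempty subset $R$ of a complete chain $L$, the following are equivalent:*

(i) *$R$ is contained in the range of an $L$-valued lower-upper semicontinuous function on a product of two spaces with countable networks;*

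(ii) *$R$ is contained in the closure of a countable subset of $L$;*

(iii) *$R$ is contained in the range of a Sion function $[0,1]^2\to L$.*

**Proof.** Proposition 2.6 gives (i)$\Rightarrow$(ii), and (iii)$\Rightarrow$(i) is clear. Let $S$ be the closure of a nonempty countable set. We construct a Sion function with range $S$, assuming as we may that $S$ has at least two points.

The closed set $S$ contains the suprema and infima of its nonempty subsets, so it is a compact chain. Lemmas 2.5 and 2.4 give a continuous nondecreasing $g\colon S\to\mathbb R$ with fibres of at most two points. If the fibre of $\max S$ has two points, then $\max S$ is isolated in $S$, and we increase $g$ there by $1$. After rescaling, $g(\min S)=0$ and $g^{-1}(1)=\{\max S\}$. For $u,v\in[0,1]$ define
$$a(u)=\min\{s\in S\mid g(s)\ge u\},\qquad b(v)=\max\{s\in S\mid g(s)\le v\},$$
and put $\Phi(u,v)=\min\{a(u),b(v)\}$.

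Let $\lambda\in L$. The set $\{a\le\lambda\}$ is empty or equals $[0,g(s)]$, where $s$ is the greatest element of $S$ not exceeding $\lambda$. Similarly, $\{b\ge\lambda\}$ is empty or a closed interval. A sublevel set of $\Phi(\cdot,v)$ is $[0,1]$ or a sublevel set of $a$. A superlevel set of $\Phi(u,\cdot)$ is empty or a superlevel set of $b$. Hence $\Phi$ is a Sion function.

Finally, $\Phi(u,1)=a(u)$ and $\Phi(1,v)=b(v)$. Every $s\in S$ is the least or the greatest element of its fibre, so it equals $a(g(s))$ or $b(g(s))$. Thus $R(\Phi)=S$. $\square$

### 4.2. Recovering all the criteria

We call $\Phi$ a *segmentwise Sion function* if it satisfies Definition 2.3 with level upper semicontinuity required only on the segments of $V$. No topology on $V$ is then needed.

**Theorem 4.4.** *Let $n\ge2$.*

(i) *Let $U$ be a weakly compact convex subset of a Banach space, with the weak topology, and let $V$ be a convex set with a countable network. The largest rank of a Sion function $U\times V\to\mathbb R^n$ is $1$ if $U$ is norm separable, and $n$ otherwise.*

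(ii) *Let $U$ be compact, convex and metrizable, and let $V$ be a convex subset of a vector space. The largest rank of a segmentwise Sion function $U\times V\to\mathbb R^n$ is $1$ if the span of $V$ has at most countable algebraic dimension, and $n$ otherwise.*

(iii) *Let $K$ be a nonmetrizable compact convex subset of a locally convex space. For $U=K\times K$ and any convex $V$, there is a chain valued Sion function of infinite rank.*

**Proof.** We first give a construction used in (i) and (ii). Let $W_0$ be a closed convex subset of a convex set $W$. Suppose that $W_0$ has uncountably many pairwise disjoint nonempty subsets $O$ such that $W_0\setminus O$ is closed and convex. Take $T\subset(0,1)$ of cardinality $\aleph_1$, and index $\aleph_1$ of these subsets as $(O_t)_{t\in T^n}$. Define
$$\varphi=\begin{cases}t&\text{on }O_t,\\(0,\dots,0)&\text{on }W_0\setminus\bigcup_tO_t,\\(1,\dots,1)&\text{on }W\setminus W_0.\end{cases}\tag{3}$$
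The set $\{\varphi\le\lambda\}$ is $\emptyset$, $W$, or $W_0\setminus\bigcup_{t>\lambda}O_t$, so it is closed and convex. The rank of $\varphi$ is $n$ by Lemma 2.2(ii).

(i) If $U$ is norm separable, its weak topology has a countable network, and Theorem 4.1 applies.

Suppose that it is not. By the Lindenstrauss–Troyanski theorem (see [1]), a weakly compact convex set is the closed convex hull of its strongly exposed points. These points therefore form a nonseparable set. For some $\varepsilon>0$, uncountably many of them have mutual distances greater than $\varepsilon$. Each lies in a slice $U\cap\{f>c\}$ of diameter less than $\varepsilon/2$, with $f$ continuous and linear. These slices are pairwise disjoint. Apply (3) with $W=W_0=U$, and put $\Phi(u,v)=\varphi(u)$.

(ii) Give $V$ the topology in which a set is closed when its trace on each finite dimensional subspace $E$ is closed in $V\cap E$. A convex set $C\subset V$ that is closed along segments is closed in this topology. Indeed, let $v\in V$ be in the closure of $C\cap E$, and let $c$ be in the relative interior of $C\cap E$. Then $[c,v)\subset C$, so $v\in C$. Segmentwise Sion functions are therefore lower-upper semicontinuous for this topology.

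If the span of $V$ is a countable union of finite dimensional subspaces $E_k$, then countable bases of the sets $V\cap E_k$ together form a network. Theorem 4.1 applies again.

Otherwise $V$ contains an uncountable linearly independent family $(v_j)$. Let $W_0$ be its convex hull, and let $O_j\subset W_0$ be the set where the coefficient of $v_j$ exceeds $1/2$. The $O_j$ are nonempty and pairwise disjoint. The sets $W_0$ and $W_0\setminus O_j$ are convex. They are closed, because their traces on a finite dimensional subspace involve only finitely many $v_j$ and are polytopes. Apply (3) with $W=V$, and put $\Phi(u,v)=-\varphi(v)$.

(iii) No countable family of continuous linear functionals separates the points of $K$. By recursion on $\xi<\omega_1$, we can therefore choose such functionals $f_\xi$ so that each separates a pair of points of $K$ not separated by the earlier ones. Let $\varphi(x,y)$ be the least $\xi$ with $f_\xi(x)\ne f_\xi(y)$, or $\omega_1$ if there is none.

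Give $\omega_1+1$ its reverse order. The sublevel sets of $\varphi$ are the closed convex sets
$$\{(x,y)\mid f_\eta(x)=f_\eta(y)\text{ for all }\eta<\xi\}.$$
So $\Phi(u,v)=\varphi(u)$ is a Sion function, and it takes every value in $\omega_1+1$. A monotone $\omega_1$-sequence of reals is eventually constant. Applying this to one coordinate after another shows that the range embeds in no $\mathbb R^m$. $\square$

By (iii) and Theorem 4.1, the metrizable sets form the largest class of compact convex sets in locally convex spaces that is closed under finite products and obeys the one-bit bound. We do not characterize all the individual compact convex sets that obey it.

**Remark 4.5.** The minimax equality in $\overline L$ holds for every segmentwise Sion function with $U$ compact, so the games of Theorem 4.4 do have a value. Indeed, by the monotone form of Urysohn's lemma, continuous nondecreasing maps $g\colon\overline L\to[0,1]$ separate points. They preserve nonempty infima and suprema. It therefore suffices to apply to each $g\circ\Phi$ the version of Theorem 1.1 in [2], which requires upper semicontinuity only on the finite dimensional sections of $V$.

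The use of $\overline L$ matters when $V$ is not compact. The vector supremum of [3, Definition 2.1] takes an upper limit of the second coordinate when the supremum of the first is not attained. Consider the Sion function
$$\Phi(u,v)=\big(-1/\lfloor v\rfloor,\ (-1)^{\lfloor v\rfloor}u\big)\quad\text{on }[-1,1]\times[1,\infty).$$
With that convention, the supremum in $v$ is $(0,|u|)$ and the infimum in $u$ is $(-1/\lfloor v\rfloor,-1)$. The upper and lower values are then $(0,0)$ and $(0,-1)$. So [3, Theorem 5.1] should be read with bounds taken in the completion. Our rank bounds concern its hypotheses and do not depend on this choice.

## 5. Several players

With $k$ players, a preference may be semicontinuous in various groups of strategies. Let $\mathcal A,\mathcal B$ be nonempty families of subsets of $I=\{1,\dots,k\}$, both closed under taking subsets. We say that $\Phi\colon X_1\times\dots\times X_k\to L$ has *type $(\mathcal A,\mathcal B)$* if, the other variables being fixed, it is level lower semicontinuous in $(x_i)_{i\in A}$ for every $A\in\mathcal A$, and level upper semicontinuous in $(x_i)_{i\in B}$ for every $B\in\mathcal B$. Put
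$$P=I\setminus\bigcup\mathcal B,\qquad Q=I\setminus\bigcup\mathcal A,\qquad C=I\setminus(P\cup Q).$$

**Theorem 5.1.** *Assume that $X_i$ has a countable network for $i\in P\cup Q$, and is separable and connected for $i\in C$.*

(i) *If $P\in\mathcal A$, $Q\in\mathcal B$, and $P$ or $Q$ is empty, then every chain valued function of type $(\mathcal A,\mathcal B)$ is equivalent to a real function of the same type.*

(ii) *If $P\in\mathcal A$, $Q\in\mathcal B$, and both are nonempty, then the range of every such function embeds in $\mathbb S$. On $[0,1]^k$, some such range contains a copy of $\mathbb S$.*

(iii) *If $P\notin\mathcal A$ or $Q\notin\mathcal B$, then every chain of cardinality at most $2^{\aleph_0}$ embeds in the range of a function of type $(\mathcal A,\mathcal B)$ on $[0,1]^k$.*

**Proof.** Suppose first that $P\in\mathcal A$ and $Q\in\mathcal B$. Then $P,Q,C$ are disjoint. Put $U=\prod_{i\in P}X_i$ and $V=\prod_{i\in Q}X_i$, an empty product being a point.

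For $i\in C$ choose a countable dense set $D_i\subset X_i$. Apply Proposition 2.6 to $\Phi(\cdot,\cdot,z)$ for each $z\in\prod_{i\in C}D_i$. All these ranges lie in the closure $S$ of a single countable subset of $\overline L$. For $i\in C$, the function $\Phi$ is continuous in $x_i$ as a map into $\overline L$. We can therefore remove the restrictions $x_i\in D_i$ one at a time, and obtain $R(\Phi)\subset S$. By Lemma 2.5, $R(\Phi)$ embeds in $\mathbb S$.

(i) By symmetry assume $Q=\emptyset$. By Lemmas 2.5 and 2.4, it suffices to show that $R(\Phi)$ has countably many jumps.

Let $\lambda<\lambda'$ be a jump. The set $\{\Phi\le\lambda\}=\{\Phi<\lambda'\}$ is open and closed in each variable $x_i$ with $i\in C$. By connectedness it has the form $F_\lambda\times\prod_{i\in C}X_i$, and $F_\lambda$ is closed in $U$. Choose a point where $\Phi=\lambda'$, and let $u_\lambda$ be its $U$-coordinate. Then $u_\lambda\notin F_\lambda$, so some network member $N_\lambda$ contains $u_\lambda$ and misses $F_\lambda$.

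If $\mu<\mu'$ is a later jump, then $\lambda'\le\mu$, so $u_\lambda\in F_\mu$. Hence $N_\lambda\ne N_\mu$. The jumps thus inject into a countable network.

(ii) Only the example remains. Take $i\in P$ and $j\in Q$, and put $\Phi(x)=\min\{(x_i,0),(x_j,1)\}$. No member of $\mathcal A$ contains $j$, and no member of $\mathcal B$ contains $i$. By Example 4.2, $\Phi$ has the required type. Its range contains $[0,\frac12]\times\{0,1\}$.

(iii) By symmetry assume $P\notin\mathcal A$, so that $P\ne\emptyset$. Let $e$ map $[0,1]$ onto the given chain, and adjoin a greatest element $\top$. Put
$$\Phi(x)=\begin{cases}e(t)&\text{if }x_i=t\text{ for all }i\in P,\\ \top&\text{if the }x_i,\ i\in P,\text{ are not all equal.}\end{cases}$$
Every $B\in\mathcal B$ is disjoint from $P$, so $\Phi$ is constant in the variables of $B$. Every $A\in\mathcal A$ omits some $i\in P$. As a function of the variables of $A$, $\Phi$ therefore equals the constant $e(x_i)$ on a closed set and $\top$ elsewhere. It is thus level lower semicontinuous in these variables. $\square$

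Part (i) contains the representation theorems of Eilenberg and Rader as cases with $k=1$. For an illustration of the other parts, consider a preference on $[0,1]^k$, $k\ge3$, that is level upper semicontinuous in the player's own strategy. Joint level lower semicontinuity in the opponents' strategies limits it to one real number and one bit. Level lower semicontinuity in each opponent's strategy separately gives no bound on its rank.

## 6. Application to vectorial min-max control problems

Convexity leaves even less room than quasi convexity, and here no countability assumption is needed.

**Proposition 6.1.** *Let $U,V$ be convex subsets of topological vector spaces. Let $\Phi\colon U\times V\to\mathbb R^n$ be lower-upper semicontinuous, convex in $u$ and concave in $v$. Then $\Phi_1,\dots,\Phi_{n-1}$ are constant.*

**Proof.** Let $n\ge2$. Fix $v$ and restrict $\Phi(\cdot,v)$ to a segment. The function $\Phi_1$ is convex there, and it has countable range by Proposition 2.7. Being continuous on the open segment, it equals a constant $c$ on it. Convexity gives $\Phi_1\ge c$ at the endpoints. The reverse inequality holds because
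$$\{\Phi_1\le c\}=\bigcap_{c'>c}\{\Phi\le(c',0,\dots,0)\}$$
is closed. So $\Phi_1$ does not depend on $u$, and by symmetry it does not depend on $v$. Now $(\Phi_2,\dots,\Phi_n)$ satisfies the same hypotheses, and we conclude by induction. $\square$

Thus only the last criterion can vary in [3, Corollary 3.3]. The cost $J=(J_1,J_2)$ of the linearized control problem in [3, Section 6.4] is convex in the first player's occupation measure and concave in the second player's. It can satisfy the level semicontinuity hypotheses only if $J_1$ is constant.

Replacing these hypotheses by continuity of the components does not preserve the minimax equality. This phenomenon goes back to Fishburn's work on lexicographic matrix games [8]. We record it in the control setting.

**Example 6.2.** Consider $x'=u$, $y'=v$ on $[0,1]$, with controls in $[-1,1]$ and $x(0)=y(0)=0$. Let $\tau$ be the projection of $\mathbb R$ onto $[-1,1]$. Take zero running cost and the bounded continuous terminal cost
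$$l(x,y)=(\tau(x)\tau(y),\ \tau(x)).$$
The terminal measures of the two players are carried by $[-1,1]$, and their means $p,q$ range over this interval. The linearized cost is $J=(pq,p)$.

The maximum of $J$ in $q$ has first coordinate $|p|$, so the upper value is attained at $p=0$ and equals $(0,0)$. The minimum in $p$ has first coordinate $-|q|$, so the lower value is attained at $q=0$ and equals $(0,-1)$. All extrema are attained, so the convention for infima plays no role. Consequently Theorems 5.3, 5.4 and 6.5(2) of [3] do not hold without further assumptions. $\square$
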